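# THE PRICE OF FALSE RETENTION IN HIGH DIMENSIONAL LINEAR REGRESSION

Claude

*Autonomous unpublished manuscript*

*Abstract:* The procedure RAR+ of Weng, Feng and Qiao leaves variables with large marginal coefficients unpenalized and later removes those retained by mistake. We find the worst-case cost of these mistakes under Gaussian design. Suppose there are $s$ signals among $p\ge n$ variables, at most $z$ noises can be retained, and the population conditions for RAR+ hold over a window of thresholds $g$ standard errors wide. For strong enough signals, a random threshold gives sign consistency when $n\gg s\{\log p+z/(1+g)\}$. Under growth conditions on $s$, $z$ and the window, we construct nearly orthogonal designs on which this order is necessary, although $n\gg s\log p$ suffices after sample splitting. For wide enough windows, the lower bound holds simultaneously for all thresholds, all second-step penalty levels and all rational third-step penalty levels. It follows that RAR+ can need nearly $s^2$ observations even when $z=o(s)$.

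## 1. Introduction

Many variable selection methods look at the data twice. They first rank the variables by marginal association with the response, and then run a penalized regression that depends on the ranking. Independence screening (Fan and Lv, 2008) discards the bottom of the ranking. Weng, Feng and Qiao (2019), henceforth WFQ, instead exempt the top of the ranking from the Lasso penalty. Their method, regularization after retention (RAR), needs a weaker irrepresentable condition than the Lasso (Zhao and Yu, 2006; Wainwright, 2009). Their three-step version, RAR+, also removes noises that were retained by mistake.

The guarantees of WFQ come from a union bound over retention sets. As a result, $\log p+s$ appears where the Lasso has $\log p$. The sample size must exceed $s(\log p+s)$, and the penalty level must exceed $\{(\log p+s)/n\}^{1/2}$. One might expect the extra term to be an artifact of the proof.

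We show that it is an artifact when no noise is retained, and that it is real otherwise. Let $z$ bound the number of noises that can be retained, and let the admissible thresholds form a window $g$ standard errors wide. Under the population conditions of WFQ, and for strong enough signals, Theorem 1 gives the following sufficient orders.

| Choice of the retention set | Sample size |
|---|---|
| Any threshold in the window | $s(\log p+z)$ |
| A uniformly random threshold in the window | $s\{\log p+z/(1+g)\}$ |
| A threshold in the window, applied to a separate half of the sample | $s\log p$ |

Our main result, Theorem 2, is a lower bound that matches the second line, and hence the first when $g=0$. It holds under the growth restrictions of Condition 4, for third-step penalties in any countable set fixed in advance. The designs have condition number arbitrarily close to one, and the noise level may be arbitrarily small. In one design the plain Lasso succeeds with $n\gg s\log p$, so retention does polynomial harm. In the other, which needs a wide enough window, no choice of threshold escapes the bound, including the permutation rule of WFQ. In both, each borderline noise costs order $s$ observations. For unit noise variance and thresholds in the window, the bound extends to MC+ and SCAD.

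We know of no earlier lower bound on the cost of false retention. For noiseless recovery with a partly known support, Vaswani and Lu (2010) need a restricted isometry condition in which wrongly included variables count only additively. Fan, Guo and Hao (2012) showed that screening and refitting on one sample biases variance estimates, and Wasserman and Roeder (2009) avoid such dependence by splitting. Chen, Li, Tian and Zhu (2026) proved a quadratic lower bound for all selection methods when the coefficients and errors are chosen after seeing the design. Our bound concerns particular procedures, but the coefficients are fixed and the errors are independent Gaussian.

The closest idea is due to Berk et al. (2013). In their worst-case design for post-selection inference, one variable is weakly correlated with many others and accumulates their selection biases. Bachoc, Blanchard and Neuvial (2018) study this effect under restricted isometry. We use the same device, and show that marginal retention triggers it along the whole regularization path. Our upper bound combines the witness construction of Wainwright (2009) with control of selection bias by entropy, as in Russo and Zou (2020). Random thresholds are a known way to stabilize a selection (Impagliazzo et al., 2022).

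Section 2 gives the setup, Section 3 states the results, and Section 4 discusses their limits. Section 5 contains the proofs.

## 2. Model Setup and the Retention Procedure

### 2.1. Model Setup and Notations

We observe $Y=X\beta+\varepsilon\in\mathbb R^n$. The rows of $X$ are independent $N(0,\Sigma)$ vectors, where $\Sigma$ is positive definite with unit diagonal. The error $\varepsilon\sim N(0,\sigma^2I_n)$ is independent of $X$, and $\sigma>0$. Let $S$ be the support of $\beta$, $s=|S|$ and $\nu^2=\mathrm{var}(Y_1)$. Variables in $S$ are called signals and the others noises. All parameters may depend on $n$. Throughout, $p\ge n$ and $\log p=o(n)$.

We write $X^j$ for the $j$th column of $X$. For a set $Q$, let $X_Q$ be the submatrix of columns in $Q$, let $\Pi_Q$ be the projection onto their span, and let $\hat\Sigma_Q=X_Q^TX_Q/n$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The marginal coefficients and their estimates are
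$$
\beta^M_j=\mathrm{cov}(X_1^j,Y_1),\qquad
\hat\beta^M_j=\frac{\sum_i(X_i^j-\bar X^j)Y_i}{\sum_i(X_i^j-\bar X^j)^2}.
$$

### 2.2. Regularization after Retention

RAR+ has a threshold $\gamma\ge0$ and penalty levels $\lambda,\lambda^*>0$.

*Step 1.* Put $\hat R=\hat R(\gamma)=\{j:|\hat\beta^M_j|\ge\gamma\}$.

*Step 2.* Let $\check\beta$ minimize $(2n)^{-1}\|Y-Xv\|^2+\lambda\sum_{j\notin\hat R}|v_j|$.

*Step 3.* Let $\tilde\beta$ minimize $(2n)^{-1}\|Y-Xv\|^2+\lambda^*\sum_{j\in\hat R}|v_j|$ over vectors supported on $\hat R\cup\mathrm{supp}(\check\beta)$.

RAR stops at $\check\beta$. By *split RAR+* we mean the variant that runs Step 1 on half of the observations and Steps 2 and 3 on the other half.

Fix a margin $t\ge3\nu(\log p/n)^{1/2}$. Given $X^j$, the error $\hat\beta^M_j-\beta^M_j$ is centered normal with variance at most $\nu^2/\sum_i(X^j_i-\bar X^j)^2$. With probability tending to one, all these sums of squares exceed $n/3$, even on half of the sample. A union bound then shows that
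$$
\mathcal E=\{\max_j|\hat\beta^M_j-\beta^M_j|<t\}
$$
has probability tending to one.

A *window* is an interval $\mathcal I=[\gamma_-,\gamma_+]$ of thresholds, possibly a single point. Its width in standard errors is $g=n^{1/2}|\mathcal I|/\nu$. Define the strong signals and strong noises by
$$
R=\{j\in S:|\beta^M_j|\ge\gamma_++t\},\qquad Z=\{j\notin S:|\beta^M_j|>\gamma_--t\},
$$
and let $z\ge|Z|$. On $\mathcal E$ we have $R\subseteq\hat R(\gamma)\subseteq S\cup Z$ for all $\gamma\in\mathcal I$. The next three conditions correspond to Conditions 11–13 of WFQ. The constants $C_{\min}$ and $\alpha$ are positive.

*Condition 1.* $\Lambda_{\min}(\Sigma_{S\cup Z,S\cup Z})\ge C_{\min}$, and $s+z=o(n)$.

*Condition 2.* Whenever $S\subseteq Q\subseteq S\cup Z$, the columns of $\Sigma_{Q^cQ}\Sigma_{QQ}^{-1}$ indexed by $S\setminus R$ satisfy $\|(\Sigma_{Q^cQ}\Sigma_{QQ}^{-1})_{S\setminus R}\|_\infty\le1-\alpha$.

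*Condition 3.* $\|\Sigma_{ZS}\Sigma_{SS}^{-1}\|_\infty\le1-\alpha$.

Theorem 2 of WFQ concerns a single threshold, with $t=c_1n^{-\kappa}$, $\sigma=1$, $\beta^T\Sigma\beta=O(1)$ and $z=o(s)$. It takes $\log p=O(n^{a_1})$ and $s=O(n^{a_2})$, where $a_1<(1-2\kappa)/4$ and $\max(a_1,a_2)+a_2<1$. Under the conditions above, it gives sign consistency when $s\to\infty$,
$$
\lambda\asymp\lambda^*\asymp n^{-\delta},\qquad \min_{j\in S}|\beta_j|\ge Cn^{-\delta+a_2/2}, \tag{2.1}
$$
and $0<\delta<\{1-\max(a_1,a_2)\}/2$.

## 3. Main Results

### 3.1. Sufficient Sample Sizes

**Theorem 1.** *Assume Conditions 1–3, and consider one of the following cases.*

*(a) RAR+ uses any $\gamma\in\mathcal I$, possibly data dependent, and $L=\log p+z$.*

*(b) RAR+ uses $\gamma$ drawn uniformly from $\mathcal I$ independently of the data, and $L=\log p+z/(1+g)$.*

*(c) Split RAR+ uses a fixed $\gamma\in\mathcal I$, and $L=\log p$.*

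*Suppose that $\lambda,\lambda^*$ are deterministic and that, for a large enough constant $C$,*
$$
sL=o(n),\quad \lambda\gg\sigma\sqrt{L/n},\quad \lambda^*\gg\sigma\sqrt{\log p/n},\quad \min_{j\in S}|\beta_j|\ge C\sqrt s\max(\lambda,\lambda^*).
$$
*Then, with probability tending to one, $\tilde\beta$ is unique and $\mathrm{sign}(\tilde\beta)=\mathrm{sign}(\beta)$. If $Z$ is empty, the same holds for $\check\beta$.*

Thus retained signals add nothing to $L$. When $Z$ is empty, the ranges in WFQ extend to $a_1+a_2<1$ and $\delta<(1-a_1)/2$. The remaining question is whether the term in $z$ is needed.

### 3.2. Two Nearly Orthogonal Models

Fix a small constant $\eta>0$. Let $p,s,z,\sigma,t$ and the length $|\mathcal I|$ be given, subject to the following.

*Condition 4.* We have $0<\sigma\le1$, $t\ge6(\log p/n)^{1/2}$, $s+z=o(n)$, and
$$
\min\{s,\ z/(1+g)\}\ge(\log n)^4,\qquad z(t+|\mathcal I|)^2\to0 .
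$$

Here $g$ is computed with $\nu^2=1+\eta^2+\eta^4+\sigma^2$, which will be the variance of the response. The last requirement lets $z$ variables reach the window without disturbing the spectrum of $\Sigma$.

Put $\mathcal I=[4t,4t+|\mathcal I|]$. The two models differ in an interval $J$ and an index set $T$.

- *Model A* has $J=\mathcal I$ and $T=\emptyset$.
- *Model B*, defined when $|\mathcal I|\ge t$, has $J=[t,6t+|\mathcal I|]$ and $|T|=\lceil(\log n)^2\rceil$.

Let $U,W^2,\dots,W^p$ be independent $N(0,I_n)$ vectors.

*Signals.* Write $S=\{1\}\cup K\cup M$, with $|K|=k=\lceil(\log n)^3\rceil$ and $|M|=m=s-1-k$. Put $\mu=5t+|\mathcal I|$ and
$$
(\theta_j,\mu_j)=(\eta k^{-1/2},\mu)\ \text{ for }j\in K,\qquad(\theta_j,\mu_j)=(\eta^2m^{-1/2},0)\ \text{ for }j\in M.
$$
By continuity, the equation $f_j+\theta_j(1-f_j^2)^{1/2}=\mu_j$ has a solution $f_j\in[\mu_j-\theta_j,\mu_j]$. Take the smallest one, and set
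$$
X^1=U,\qquad X^j=f_jU+(1-f_j^2)^{1/2}W^j,\qquad Y=U+\sum_{j\in K\cup M}\theta_jW^j+\varepsilon .
$$
Thus $\beta_j=\theta_j(1-f_j^2)^{-1/2}$ on $K\cup M$, and $\beta_1=1-\sum_{K\cup M}f_j\beta_j$. Also $\beta^M_1=1$ and $\beta^M_j=\mu_j$.

*Borderline noises.* Put $\ell=\lfloor n^{1/2}|J|\rfloor+1$, $b=\lfloor z/\ell\rfloor$ and $\rho_i=\min J+(i-1)n^{-1/2}$ for $i\le\ell$. Take disjoint groups $G_1,\dots,G_\ell$ of size $b$, with union $G$, and set
$$
X^j=\rho_iU+(1-\rho_i^2)^{1/2}W^j\qquad(j\in G_i).
$$
These variables have $\beta^M_j=\rho_i$. Since $|\mathcal I|\le|J|\le6|\mathcal I|$, we have $b\asymp z/(1+g)$.

*Decoys.* For each group add one variable $d_i$, with marginal coefficient zero:
$$
X^{d_i}=\eta b^{-1/2}\sum_{j\in G_i}W^j+(1-\eta^2)^{1/2}W^{d_i}.
$$

*Guards.* For $j\in T$, set
$$
X^j=\frac2k\sum_{i\in K}X^i+2(t-\mu)U+c_TW^j,
$$
where $c_T>0$ makes the variance one. These variables have $\beta^M_j=2t$.

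*Pure noises.* Every remaining variable is $X^j=W^j$. There are at least $p/2$ of them for large $n$.

**Proposition 1.** *Assume Condition 4. There is an absolute constant $C_0$ such that, for small $\eta$ and large $n$, both models satisfy*
$$
\|\Sigma-I_p\|\le C_0\eta,\qquad\beta^T\Sigma\beta\le2,\qquad\min_{j\in S}\beta_j\ge\eta^2s^{-1/2},\qquad|Z|\le z.
$$
*Conditions 1–3 hold. The norm in Condition 2 is zero, and the norm in Condition 3 tends to zero.*

### 3.3. The Lower Bound

**Theorem 2.** *Assume Condition 4, and fix a sufficiently small $\eta$ and a nonrandom countable set $\Lambda^*\subset(0,\infty)$. Put $L=\log p+z/(1+g)$. Let $\Gamma=\mathcal I$ in Model A and $\Gamma=[0,\infty)$ in Model B. There is $c=c(\eta)>0$ such that the following holds with probability tending to one. If RAR+ gives $\mathrm{sign}(\tilde\beta)=\mathrm{sign}(\beta)$ for some $\gamma\in\Gamma$, $\lambda>0$, $\lambda^*\in\Lambda^*$ and some choice of minimizers, then*
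$$
n\ge c\,sL\qquad\text{and}\qquad\lambda\ge c\,\sigma^2\sqrt{L/n}. \tag{3.1}
$$

When $\sigma\le s^{-1/2}$, Theorem 1(b) applies to both models as soon as $sL=o(n)$, with $\lambda=\lambda^*$ a small multiple of $1/s$. So the order of the sample size is sharp. When $\sigma=1$, the bound on $\lambda$ also matches Theorem 1.

The mechanism is as follows. A threshold in $J$ cuts through some group $G_i$. The residual of Step 2 is orthogonal to the retained members. The other members were left out because their chance correlations with $Y$ were low, so their correlations with the residual are all biased in one direction. The decoy adds up these biases and gains a factor $b^{1/2}$. It then enters in Step 2, and Step 3 does not penalize it. In Model B, the guards rule out thresholds outside $J$.

Selection is not intrinsically hard in either model.

**Proposition 2.** *Assume Condition 4 and $s\log p=o(n)$, and let $\eta$ be small. If $(\log p/n)^{1/2}\ll\lambda=\lambda^*\ll s^{-1/2}$, then split RAR+ with a fixed $\gamma\in\mathcal I$ is sign consistent in both models. The Lasso with penalty $\lambda$ is sign consistent in Model A.*

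### 3.4. Consequences

The first consequence is that the range of $\delta$ in WFQ cannot be extended beyond its endpoint.

**Corollary 1.** *Let $0<\kappa<1/2$, $0<a_1<(1-2\kappa)/4$, $0<a_2\le\min(2\kappa,1/3)$ and $\delta>\{1-\max(a_1,a_2)\}/2$. There are models and thresholds that satisfy every hypothesis of Theorem 2 of WFQ except the upper bound on $\delta$, and for which $\mathrm{pr}\{\mathrm{sign}(\tilde\beta)=\mathrm{sign}(\beta)\}\to0$.*

The restriction $a_2\le1/3$ is already implicit in that theorem. If $s\asymp n^{a_2}$, then $\|\beta\|=O(1)$ and (2.1) force $a_2\le\delta<(1-a_2)/2$.

**Corollary 2.** *Let $p=n^2$, $\sigma=1$ and $n^{1/2}\log n\le s=o(n/\log n)$. There are models with the properties in Proposition 1 and with $z=o(s)$ such that:*

*(i) with probability tending to one, RAR+ fails to recover the signs for every $\gamma\ge0$, every $\lambda>0$ and every rational $\lambda^*>0$;*

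*(ii) suitably tuned split RAR+ is sign consistent.*

*Without the requirement $z=o(s)$, this holds whenever $(\log n)^4\le s=o(n/\log n)$.*

The permutation rule of WFQ, including its cap on the number of retained variables, returns a set of the form $\hat R(\gamma)$. It is therefore covered by (i), for any number of permutations.

### 3.5. Concave Penalties

WFQ ask what happens when the $\ell_1$ penalty is replaced by MC+ (Zhang, 2010) or SCAD (Fan and Li, 2001). Their derivatives at $x>0$ are $(\lambda-x/a)_+$ with $a>1$, and $\min\{\lambda,(a\lambda-x)_+/(a-1)\}$ with $a>2$.

**Theorem 3.** *Use MC+ or SCAD with fixed $a$ in Step 2, and the same penalty or the $\ell_1$ penalty in Step 3. Allow $\check\beta$ and $\tilde\beta$ to be any stationary points. Consider Model A under Condition 4, with $\sigma=1$ and $\eta$ small enough in terms of $a$. Then the conclusion of Theorem 2 holds with $\Gamma=\mathcal I$ and $c=c(\eta,a)$.*

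## 4. Discussion

The population conditions for RAR+ make every fixed admissible retention set safe. They do not control the bias created by choosing that set from the same data. In the worst case this bias costs order $s$ observations for each noise near the threshold. A random threshold attains the best worst-case order, and splitting removes the cost.

The lower bounds concern the stated procedures on designs that depend on $n$. They do not say how often such designs arise. We have not determined the constants, nor whether the factor $\sqrt s$ in the signal strength condition is needed under optimal tuning. The countability of $\Lambda^*$ only excludes tuning $\lambda^*$ to a point where an unpenalized coefficient happens to equal zero.

## 5. Proofs

Constants $c,C>0$ may change from line to line and may depend on $\eta$, $\alpha$, $C_{\min}$ and $a$. "With high probability" means with probability tending to one, and $n$ is always large. We use two standard facts for a fixed set $Q$ of size $q=o(n)$.

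- (F1) $\|\Sigma_{QQ}^{-1/2}\hat\Sigma_Q\Sigma_{QQ}^{-1/2}-I_q\|\to0$ in probability (Davidson and Szarek, 2001).
- (F2) For fixed $v\ne0$, $n\,v^T\Sigma_{QQ}^{-1}v/(v^T\hat\Sigma_Q^{-1}v)\sim\chi^2_{n-q+1}$ (Muirhead, 1982, Section 3.2).

### Proof of Theorem 1

Choose $L'$ with $L'/L\to\infty$ so slowly that $sL'=o(n)$ and $\sigma(L'/n)^{1/2}=o(\lambda)$.

*Step I: a small family of retention sets.* We find a family $\mathcal F$ of at most $e^{L'}$ subsets of $Z$ that contains $\hat N=\hat R\cap Z$ with high probability and is independent of the data used in Step 2. In case (a), take all subsets of $Z$. In case (c), condition on the first half of the sample and take $\mathcal F=\{\hat N\}$. In that case $n$ denotes the size of the second half from now on.

In case (b), put $x_j=n^{1/2}\big|\gamma-|\beta^M_j|\big|/\nu$. The estimate $\hat\beta_j^M$ is unbiased, with variance at most $\nu^2/(n-3)$. Given $\gamma$, the indicator of $j\in\hat R$ therefore differs from that of $|\beta^M_j|\ge\gamma$ with probability at most $2x_j^{-2}$. The binary entropy of $\pi$ is at most $C\pi^{3/4}$. By subadditivity, the entropy $H(\gamma)$ of $\hat N$ satisfies
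$$
H(\gamma)\le C\sum_{j\in Z}\min(1,x_j^{-3/2}).
$$
Averaging over $\gamma\in\mathcal I$ gives $EH(\gamma)\le Cz/(1+g)$. Take $\mathcal F=\{N:\mathrm{pr}(\hat N=N\mid\gamma)\ge e^{-L'}\}$. Markov's inequality, applied to the negative log-probability of the observed set, gives $\mathrm{pr}(\hat N\notin\mathcal F)\le EH(\gamma)/L'\to0$.

*Step II: the witness.* In cases (a) and (b), $S\setminus\hat R$ consists of the $i$ lowest ranked signals for some $0\le i\le s$. Each of these $s+1$ sets is a function of $(X_S,\varepsilon)$. In case (c) the set is fixed. Let $P$ be one of these sets, and let $Q=S\cup N$ with $N\in\mathcal F$. Let $\tau\in\mathbb R^Q$ equal $\mathrm{sign}(\beta)$ on $P$ and zero elsewhere. Put
$$
\bar\beta=\beta_Q+\hat\Sigma_Q^{-1}(X_Q^T\varepsilon/n-\lambda\tau),\qquad r=Y-X_Q\bar\beta=(I_n-\Pi_Q)\varepsilon+\lambda X_Q\hat\Sigma_Q^{-1}\tau. \tag{A1}
$$
Then $X_Q^Tr=n\lambda\tau$. For $j\notin Q$, the vector $F^j=X^j-X_Q\Sigma_{QQ}^{-1}\Sigma_{Qj}$ is independent of $(X_Q,\varepsilon)$. Its entries are independent normal with variance at most one, and
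$$
(X^j)^Tr=n\lambda\,\Sigma_{jQ}\Sigma_{QQ}^{-1}\tau+(F^j)^Tr. \tag{A2}
$$
There are at most $e^{3L'}$ triples $(N,P,j)$. By Gaussian tail bounds, with high probability all of them satisfy
$$
|(F^j)^Tr|\le3\sqrt{L'}\|r\|\quad(j\notin Q),\qquad|(\hat\Sigma_Q^{-1}X_Q^T\varepsilon/n)_j|\le3\sigma\{L'\|\hat\Sigma_Q^{-1}\|/n\}^{1/2}\quad(j\in Q).
$$
Apply (F1) to $S\cup Z$. With high probability, $\|\hat\Sigma_Q^{-1}\|\le2/C_{\min}$ for all these $Q$, and $\|r\|^2\le Cn(\sigma^2+\lambda^2s)$. Hence, uniformly,
$$
|(F^j)^Tr|=o(n\lambda),\qquad|\bar\beta_j-\beta_j|\le o(\lambda)+\lambda|(\hat\Sigma_Q^{-1}\tau)_j|\le3\lambda\sqrt s/C_{\min}. \tag{A3}
$$

Now take $N=\hat N$ and $P=S\setminus\hat R$, and work on $\mathcal E$, so that $P\subseteq S\setminus R$. By (A3), $\bar\beta_S$ has the correct signs. By (A2) and Condition 2, $|(X^j)^Tr|<n\lambda$ for $j\notin Q$. So $\bar\beta$, extended by zeros, solves Step 2. All minimizers share the residual $r$, and hence vanish outside $Q$. Since $X_Q$ has full column rank, the minimizer is unique. If $Z$ is empty, this proves the claim about $\check\beta$.

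Step 3 now runs over vectors supported on $S\cup\hat N$. Repeat the argument with $Q=S$, $P=\hat R\cap S$ and $j\in Z$, using $\lambda^*$, Condition 3, and $\log p$ in place of $L'$. Its unique solution is supported on $S$ and has the correct signs. $\square$

### Proof of Proposition 1

Each row of $X$ equals $A$ times the corresponding row of $(U,W^2,\dots,W^p)$, for a matrix $A$ with $\Sigma=AA^T$. Split $A-I_p$ into four parts.

- The guard rows have squared Frobenius norm $O\{|T|(k^{-1}+\mu^2)\}=o(1)$.
- The rest of the diagonal has norm $O(\eta^2)+o(1)$.
- The rest of the first column has squared norm $\sum f_j^2+b\sum\rho_i^2\le3\eta^2+o(1)$. This uses $k\le z$ and Condition 4.
- The off-diagonal parts of the decoy rows have disjoint supports, so together they have norm $\eta$.

This proves the bound on $\Sigma$. Next, $\beta^T\Sigma\beta=1+\eta^2+\eta^4$, $\beta_j\ge\theta_j$ on $K\cup M$, and $\beta_1=1+O(\eta^2)$.

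The marginal coefficients show that $R=\{1\}\cup K$ and $Z\subseteq G$. Let $Q=S\cup N$ with $N\subseteq G$, and consider population regressions on the variables in $Q$. A variable in $G_i\setminus N$ has the single nonzero coefficient $\rho_i$, on variable 1. A decoy has coefficients only on $\{1\}\cup N$, a guard only on $\{1\}\cup K$, and a pure noise has none. No coefficient falls on $M=S\setminus R$, so the norm in Condition 2 is zero. The norm in Condition 3 is at most $\max_i\rho_i\to0$. $\square$

### Proof of Theorem 2

Put $Q_0=S\cup G\cup T$, so that $|Q_0|=o(n)$. By (F1) and chi-square tail bounds, with high probability $\mathcal E$ holds together with
$$
\begin{gathered}
\|\hat\Sigma_{Q_0}-I\|\le2C_0\eta\le\tfrac12,\qquad\|\Pi_{Q_0}\varepsilon\|=o(\sigma\sqrt n),\qquad\|(I_n-\Pi_{Q_0})\varepsilon\|^2\ge\sigma^2n/2,\\
\|Y\|\le3\sqrt n,\qquad\max_j\|W^j\|\le2\sqrt n .
\end{gathered}\tag{A4}
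$$
Deterministic estimates below are made on this event.

For $S\subseteq Q\subseteq Q_0$ and $P\subseteq S$, let $\bar\beta=\bar\beta(Q,P,\lambda)$ minimize $(2n)^{-1}\|Y-X_Qv\|^2+\lambda\|v_P\|_1$, and let $r$ be its residual. Then (A1) holds, where $\tau$ is now a subgradient of $\|v_P\|_1$ at $\bar\beta$. In particular,
$$
Y^Tr=\|r\|^2+n\lambda\|\bar\beta_P\|_1,\qquad\sigma^2n/2\le\|r\|^2\le\|Y\|^2. \tag{A5}
$$

*Step I: success forces exact selection in Step 2.* Suppose that $\mathrm{sign}(\tilde\beta)=\mathrm{sign}(\beta)$. Then $S\subseteq\hat R\cup\mathrm{supp}(\check\beta)$ and $\tilde\beta_S=\bar\beta(S,\hat R\cap S,\lambda^*)$. A noise $j\in\mathrm{supp}(\check\beta)\setminus\hat R$ is unpenalized in Step 3, so $X^j$ would be orthogonal to the residual of $\tilde\beta$.

For fixed $(P,\lambda^*,j)$, the residual of $\bar\beta(S,P,\lambda^*)$ is an almost surely nonzero function of $(X_S,\varepsilon)$. Given these, $X^j$ is a nondegenerate normal vector, so orthogonality has probability zero. There are countably many such triples. Hence, almost surely, success implies
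$$
\mathrm{supp}(\check\beta)\setminus\hat R=S\setminus\hat R. \tag{A6}
$$

If also $\gamma\ge t$, no variable with zero marginal coefficient is retained. Then $\hat R\subseteq Q_0$, and $\check\beta$ equals $\bar\beta(Q,P,\lambda)$ with $Q=S\cup\hat R$ and $P=S\setminus\hat R\supseteq M$. All its coordinates in $P$ are nonzero, and its residual satisfies
$$
|(X^j)^Tr|\le n\lambda\ \text{ for all }j,\qquad(X^j)^Tr=0\ \text{ for }j\in\hat R. \tag{A7}
$$

*Step II: a net for the regularization path.* For each $(Q,P)$ we construct a set $\mathcal N(Q,P)$ of at most $n^8$ unit vectors, depending only on $(X_Q,\varepsilon)$, with the following property. Whenever $\bar\beta_P\ne0$, the vector $r/\|r\|$ lies within $1/n$ of $\mathcal N(Q,P)$.

If $\bar\beta_P\ne0$, then $n\lambda\le\sqrt{2n}\|r\|$, so $\lambda\le5$. The objective is strongly convex with modulus $1/2$. Changing $\lambda$ to $\lambda'$ changes it by a function with Lipschitz constant $\sqrt s|\lambda-\lambda'|$. The minimizer therefore moves by at most $C\sqrt s|\lambda-\lambda'|$, and the residual by at most $n|\lambda-\lambda'|$. There are three cases.

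- If $\lambda\ge n^{-4}$, then $\|r\|\ge n^{-7/2}/2$. Use the normalized residuals on a grid of mesh $n^{-7}$ in $[n^{-4},5]$.
- If $\lambda<n^{-4}$ and $\sigma\ge1/n$, then $\|r\|\ge n^{-1/2}/2$. Use the normalized residual at $\lambda=0$.
- If $\lambda<n^{-4}$ and $\sigma<1/n$, then (A1) gives $\|\bar\beta-\beta_Q\|\le1/n$. So $\tau$ is the indicator vector of $P$, and $r$ lies in a plane determined by $(X_Q,\varepsilon)$. Use a net of its unit circle.

*Step III: the fluctuations that selection does not see.* Let $e_0,e_1,e_2$ be the Gram–Schmidt orthonormalization of the all-ones vector, $U$ and $Y$, in this order. For $j\in G$ write
$$
W^j=w_{j0}e_0+w_{j1}e_1+w_{j2}e_2+\chi_j\omega_j,
$$
where $\chi_j\ge0$ and $\omega_j$ is a unit vector orthogonal to $e_0,e_1,e_2$. Let $\mathcal G$ be generated by $X_{S\cup T}$, $\varepsilon$ and $(w_{j1},w_{j2},\chi_j)_{j\in G}$. Given $\mathcal G$, the $w_{j0}$ are standard normal, the $\omega_j$ are uniform on their sphere, and all are independent.

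For $j\in G$, the statistic $\hat\beta^M_j$ does not depend on $w_{j0}$ or $\omega_j$. Thus the family $\mathcal A=\{\hat R(\gamma)\cap Q_0:\gamma\ge0\}$ is $\mathcal G$-measurable. It has at most $n$ members. For $A\in\mathcal A$ and $i\le\ell$, put
$$
\xi_{A,i}=\eta b^{-1/2}\sum_{j\in G_i\setminus A}(w_{j0}e_0+\chi_j\omega_j)+(1-\eta^2)^{1/2}W^{d_i}.
$$
Given $\mathcal G$, this vector is independent of $\mathcal N(S\cup A,S\setminus A)$.

A uniform unit vector in dimension $n-3$ is sub-Gaussian with variance proxy $1/(n-3)$. So, when all $\chi_j\le2\sqrt n$, the vector $\xi_{A,i}$ is conditionally sub-Gaussian with variance proxy at most 2. Take a union bound over the at most $n^{10}$ choices of $A$, $i$ and a net point. Since $\|\xi_{A,i}\|\le n$ on (A4), with high probability
$$
|\xi_{A,i}^Tr|\le8\sqrt{\log n}\,\|r\| \tag{A8}
$$
for all $A$ and $i$, and all residuals covered by $\mathcal N(S\cup A,S\setminus A)$.

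The pure noises are independent of all these nets. For a net point $u$, the probability that $(X^j)^Tu<\sqrt{\log p}$ for every pure noise is at most $\exp(-p^{1/3}/2)$. Hence, with high probability, every covered residual that satisfies (A7) also satisfies
$$
n\lambda\ge\tfrac12\sqrt{\log p}\,\|r\|. \tag{A9}
$$

*Step IV: the selection bias.* Put $y_1=Y^Te_1/\sqrt n$, $y_2=Y^Te_2/\sqrt n$, $y=(y_1^2+y_2^2)^{1/2}$ and $\zeta_j=y_1w_{j1}+y_2w_{j2}$. With high probability, $y_2\ge\eta/2$ and $1/2\le y\le3$.

For $j\in G_i$, the numerator of $\hat\beta^M_j$, divided by $n$, equals
$$
\rho_i\,\widehat{\mathrm{cov}}(U,Y)+(1-\rho_i^2)^{1/2}\zeta_j/\sqrt n .
$$
With high probability, the sample covariance $\widehat{\mathrm{cov}}(U,Y)$ and all sample variances in $G$ are $1+O(\sqrt{\log n/n})$, and $\max_j|\zeta_j|=O(\sqrt{\log n})$. Condition 4 gives $\max_i\rho_i\sqrt{\log n}\to0$. Therefore, uniformly in $i$ and $j\in G_i$,
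$$
\sqrt n(\hat\beta^M_j-\rho_i)=\zeta_j+o(1). \tag{A10}
$$

Given $(U,Y)$, the pairs $(w_{j1},w_{j2})$ are independent standard normal. Let $h_\pm(x)=E(w_{j2}^\pm1\{\zeta_j<x\}\mid U,Y)$, where $w^\pm$ denote the positive and negative parts. These functions are nondecreasing. By Cauchy–Schwarz, $|h_\pm(x)-h_\pm(x')|\le C|x-x'|^{1/2}$. With $\phi$ the standard normal density,
$$
h_+(x)-h_-(x)=-(y_2/y)\phi(x/y)\le-c\qquad(0\le x\le1).
$$
At a fixed $x$, the corresponding average over $G_i$ differs from $h_\pm(x)$ by more than $\delta_0$ with probability at most $2\exp(-c\delta_0^2b)$. Recall that $b\ge c(\log n)^4$ and $\ell\le n$. A union bound over the groups and a fixed finite grid, followed by monotonicity, shows that the differences tend to zero in probability, uniformly in $i$ and $x\in[-1,2]$.

Every $\gamma\in J$ has an index $i$ with $x=\sqrt n(\gamma-\rho_i)\in[0,1]$. On $\mathcal E$, the statistics $\hat\beta^M_j$ are positive on $G$. By (A10), $G_i\setminus\hat R(\gamma)$ lies between $\{j\in G_i:\zeta_j<x-o(1)\}$ and $\{j\in G_i:\zeta_j<x+o(1)\}$. So, with high probability, for every $\gamma\in J$ and its index $i$,
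$$
\sum_{j\in G_i\setminus\hat R(\gamma)}w_{j2}\le-cb,\qquad\sum_{j\in G_i}|w_{j1}|\le b. \tag{A11}
$$
The second bound follows from the same concentration inequality and $E|w_{j1}|<1$.

*Step V: thresholds in $J$.* Suppose that RAR+ succeeds with $\gamma\in J$. Let $A=\hat R(\gamma)$, let $r$ be the residual of Step 2, and let $i$ be as in (A11). Variable 1 is retained, so $U^Tr=0$. By (A7), $(W^j)^Tr=0$ for $j\in G_i\cap A$. Consequently
$$
(X^{d_i})^Tr=\eta b^{-1/2}\sum_{j\in G_i\setminus A}(w_{j1}e_1^Tr+w_{j2}e_2^Tr)+\xi_{A,i}^Tr. \tag{A12}
$$
With high probability, $|U^Te_0|$ and $|Y^Te_0|$ are at most $\sqrt{\log n}$, and $U^Te_1\ge\sqrt n/2$. Expanding $U^Tr=0$ and $Y^Tr$ in the vectors $e_0,e_1,e_2$ gives
$$
|e_1^Tr|\le2\sqrt{\log n/n}\,\|r\|,\qquad Y^Tr\le3\sqrt n\,|e_2^Tr|+C\sqrt{\log n}\,\|r\|.
$$
Insert these bounds, (A8) and (A11) into (A12). Using (A7) and $b\le n$, we get
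$$
n\lambda\ge c\sqrt{b/n}\,Y^Tr-C\sqrt{\log n}\,\|r\|.
$$
Since $p\ge n$, (A9) absorbs the last term. Thus
$$
n\lambda\ge c\big(\sqrt{b/n}\,Y^Tr+\sqrt{\log p}\,\|r\|\big). \tag{A13}
$$
By (A5), $Y^Tr\ge\|r\|^2\ge\sigma^2n/2$. As $b+\log p\asymp L$ and $\sigma\le1$, this proves the bound on $\lambda$ in (3.1).

For the bound on $n$, note that every coordinate of $\bar\beta_M$ is nonzero and $m\ge s/2$. Therefore
$$
\|r\|\ge\|X_M^Tr\|/\sqrt{2n}\ge\lambda\sqrt{ns}/2. \tag{A14}
$$
We claim that $Y^Tr\ge cn\lambda\sqrt s$. The entries of $\beta_M$ are equal, and $\|\beta_M\|\ge\eta^2$. If $\|\bar\beta_M-\beta_M\|\le\|\beta_M\|/2$, then $\|\bar\beta_M\|_1\ge\eta^2\sqrt m/2$, and (A5) gives the claim. Otherwise,
$$
\|r\|\ge\|\Pi_Qr\|\ge\|X_Q(\beta_Q-\bar\beta)\|-\|\Pi_Q\varepsilon\|\ge c\sqrt n .
$$
Multiplying by (A14) and using (A5) gives the claim again. Substituting the claim and (A14) into (A13), and cancelling $\lambda$, yields $n\ge cs(b+\log p)$. This completes the proof for Model A.

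*Step VI: thresholds outside $J$ in Model B.* We show that none of these succeeds. Consider the nets $\mathcal N(S,A\cap S)$ and $\mathcal N(S\cup(A\cap G),S\setminus A)$ for $A\in\mathcal A$. This collection is determined by $(X_{S\cup G},\varepsilon)$, so it is independent of $(W^j)_{j\in T}$. For a net point $u$,
$$
\mathrm{pr}\{\max_{j\in T}(W^j)^Tu<1\}=\Phi(1)^{|T|}=o(n^{-9}),
$$
where $\Phi$ is the standard normal distribution function. So, with high probability, every residual covered by these nets has a guard $j$ with $(W^j)^Tr>0$. If that residual comes from a penalty level $\lambda_0$ with subgradient $\tau$, then $|U^Tr|\le n\lambda_0$. The definition of the guards now gives
$$
(X^j)^Tr\ge n\lambda_0\Big\{\frac2k\sum_{i\in K}\tau_i-o(1)\Big\}. \tag{A15}
$$

Suppose that $\gamma<t$ and RAR+ succeeds. Then $K\cup T\subseteq\hat R$, and $\tilde\beta_S=\bar\beta(S,\hat R\cap S,\lambda^*)$ has $\tau_i=1$ on $K$. By (A15), a guard has $(X^j)^Tr>n\lambda^*$. This contradicts optimality in Step 3.

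Suppose that $\gamma>6t+|\mathcal I|$ and RAR+ succeeds. Then no guard is retained, and $P=S\setminus\hat R\supseteq K\cup M$. Let $\bar\beta$ be the solution of Step 2 and $\Delta=\|\bar\beta-\beta_Q\|$. By (A1), $\Delta\le2\lambda\sqrt s+o(1)\le3\lambda\sqrt m+o(1)$. The optimality equations on $M$ read
$$
\lambda\tau_M+\bar\beta_M=\beta_M+\{(\hat\Sigma_Q-I)(\beta_Q-\bar\beta)\}_M+X_M^T\varepsilon/n .
$$
Since $\tau_M=\mathrm{sign}(\bar\beta_M)$, the left side has norm at least $\lambda\sqrt m$. Hence $\lambda\sqrt m\le2\eta^2+2C_0\eta\Delta+o(1)$. For small $\eta$, the two inequalities give $\Delta\le10\eta^2$.

Each coefficient of $\beta_K$ is at least $\eta k^{-1/2}$, so at most $100\eta^2k\le k/8$ of them have the wrong sign in $\bar\beta$. Thus $\sum_{i\in K}\tau_i\ge3k/4$, and (A15) contradicts (A7). $\square$

### Proof of Proposition 2

The proof of Theorem 1(c) uses the signal strength only to deduce correct signs from (A3). We sharpen that bound. Given the first half of the sample, $Q\subseteq S\cup G$ and $\tau\ne0$ are fixed, in both Step 2 and Step 3.

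Let $u_j$ be the $j$th coordinate vector, and apply (F2) to $u_j\pm\tau/\|\tau\|$. Chi-square tail bounds and polarization show that, with high probability and uniformly in $j\in S$,
$$
(\hat\Sigma_Q^{-1}\tau)_j=\frac n{n-|Q|+1}(\Sigma_{QQ}^{-1}\tau)_j+O\big(\sqrt{s\log n/n}\big).
$$
The variables in $Q\setminus\{1\}$ are independent given variable 1. For $j\in K\cup M$, the only nonzero entries in row $j$ of $\Sigma_{QQ}^{-1}$ are therefore $(1-f_j^2)^{-1}$ and $-f_j(1-f_j^2)^{-1}$. So (A3) gives $|\bar\beta_j-\beta_j|=O(\lambda)=o(s^{-1/2})$. For $j=1$, it gives $O(\lambda\sqrt s)=o(1)$. All signs are correct.

For the Lasso in Model A, use the same argument with $Q=P=S$ and note that $\|\Sigma_{S^cS}\Sigma_{SS}^{-1}\|_\infty=\max_i\rho_i\to0$. $\square$

### Proof of Corollary 1

Use Model A with $\sigma=1$, $|\mathcal I|=0$, $t=c_1n^{-\kappa}$, $\log p\asymp n^{a_1}$, $s=\lfloor n^{a_2}\rfloor$ and $z=\lfloor s/\log n\rfloor$. Condition 4 holds because $a_1<1-2\kappa$ and $a_2\le2\kappa$.

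We have $\|\Sigma\beta\|_\infty=1$, and Proposition 1 supplies the other population hypotheses of WFQ. Since $\max(a_1,a_2)\le1/3$, we have $\delta>1/3\ge a_2$. Hence $\eta^2s^{-1/2}\gg n^{-\delta+a_2/2}$, as (2.1) requires. Finally, $\lambda\asymp n^{-\delta}=o(\sqrt{L/n})$, which violates (3.1). $\square$

### Proof of Corollary 2

Use Model B with $|\mathcal I|=t=6(\log p/n)^{1/2}$, so that $g\asymp\sqrt{\log n}$. Take $z=\lfloor s/\log n\rfloor$ for the first claim and $z=\lfloor n/(\log n)^2\rfloor$ for the last. In both cases Condition 4 holds and $sz/(1+g)\ge cn\sqrt{\log n}$. Apply Theorem 2 and Proposition 2. $\square$

### Proof of Theorem 3

Let $\psi_\lambda(x)$ be the derivative of the penalty. It lies in $[0,\lambda]$, equals $\lambda$ at $0+$, and is 2-Lipschitz in $\lambda$. Its slope in $x$ is at least $-\kappa_0$, where $\kappa_0=1/a$ for MC+ and $\kappa_0=1/(a-1)$ for SCAD. In both cases $\kappa_0<1$.

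Choose $\eta$ with $2C_0\eta\le(1-\kappa_0)/2$. On (A4), every objective restricted to $Q\subseteq Q_0$ is then strongly convex. It has a single stationary point $\bar\beta(Q,P,\lambda)$, which depends only on $(X_Q,\varepsilon)$. Step I of the proof of Theorem 2 therefore applies, and success implies (A6) and (A7).

Stationarity gives $Y^Tr\ge\|r\|^2\ge n/2$. Hence $\|r\|\le\|Y\|$ and $\|X_Q\bar\beta\|\le2\|Y\|$, so $\|\bar\beta\|\le C$. For $j\in M$ we have $\bar\beta_j\ne0$, and so
$$
\lambda\le\psi_\lambda(|\bar\beta_j|)+|\bar\beta_j|=|(X^j)^Tr|/n+|\bar\beta_j|.
$$
Taking Euclidean norms over $M$ gives $\lambda\le Cs^{-1/2}$.

By strong convexity, the residual is $Cn$-Lipschitz in $\lambda$. Since $\|r\|^2\ge n/2$, a grid of mesh $n^{-3}$ in $[0,1]$ supplies the net of Step II. Steps III and IV, and the derivation of (A13), use the penalty only through this net and (A7). So (A13) holds, and $\lambda\ge c\sqrt{L/n}$. Together with $\lambda\le Cs^{-1/2}$, this gives $n\ge csL$. $\square$
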